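\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,natbib}

\newcommand\tr{\textnormal{tr}}
\newcommand\var{\textnormal{var}}
\newcommand\diag{\textnormal{diag}}
\newcommand\TV{\textnormal{TV}}
\newcommand\bone{{\bf 1}}
\newcommand\F{\mathbb{F}}
\newcommand\M{\mathbb{M}}
\newcommand\PP{\mathbb{P}}
\newcommand\cR{\mathcal{R}}
\newcommand\cK{\mathcal{K}}
\newcommand\cE{\mathcal{E}}
\newcommand\cG{\mathcal{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}

\title{Randomized partial noncentering of latent Gaussian models\\ with applications in autoregressive modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct an exact Metropolis--Hastings move that updates a latent Gaussian vector together with its prior mean and covariance. Suppose the vector is observed with additive independent noise whose common density is known, regular and has eight moments, as in stochastic volatility models. We prove that the stationary rejection rate of the move, averaged over the data, is at most a constant times that of the intractable marginal algorithm. The constant depends only on the noise density, and not on the dimension, the covariance matrices, the prior or the proposal. An example shows that affine reparametrizations, even data dependent ones, cannot control the missing information in this uniform way. For regular likelihoods that are not additive, such as the logistic, we obtain a dimension-free upper bound on the rejection probability. For the AR(1) plus noise model with positive autocorrelation, the move takes linear time. If the prior is roughly flat and confines two precision parameters to a fixed factor, then warm-start mixing to a fixed accuracy takes, with high probability, at most a constant times the relaxation time of the latent sampler with known parameters. This holds uniformly in the sample size, persistence and signal-to-noise ratio.
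\\[2mm]
Mathematics subject classification numbers: 65C05, 60J22, 62F15, 62M10, 91G70
\end{abstract}

\section{Introduction}
Latent Gaussian models are widely used in econometrics, spatial statistics and machine learning. The speed of the algorithms that fit them depends on how the latent vector is parametrized. The centered and noncentered parametrizations succeed in different regimes \citep{Gelfand1995, Pitt1999}, and \cite{Papaspiliopoulos2007} advocate partial noncentering as a route to samplers that are robust across regimes. Methods with this aim include Gaussian block proposals \citep{KnorrHeld2002}, data dependent standardization \citep{Christensen2006}, surrogate data \citep{Murray2010}, interweaving \citep{Yu2011, Kastner2014} and auxiliary gradient moves \citep{Titsias2018}. Their benchmark is the marginal algorithm, in which the latent vector is integrated out. It is usually unavailable when the likelihood is not Gaussian.

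Theory is more limited. For the Gaussian AR(1) plus noise model, \cite{Tan2019, Tan2023} expresses the optimal working parameters through the inverse of a tridiagonal matrix. Its row sums give a parametrization with no missing information about the mean. Some information about the scale remains missing, and the working parameters do not act on the autoregressive coefficient. \cite{Wang2026} extend this approach to time-varying parameter models and meet the same difficulty with the scale. \cite{Agapiou2014} prove that the centered sampler for a prior variance slows down with the dimension in Gaussian inverse problems. \cite{Ascolani2024a} and \cite{Ascolani2024b} obtain dimension-free mixing times for hierarchical models with general likelihoods, in the large-sample limit with conditionally independent groups and a fixed true parameter. We know of no earlier scheme for non-Gaussian likelihoods whose efficiency is guaranteed uniformly over the covariance matrix.

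In this article, we construct such a scheme. An increase in a covariance matrix is a random change in the mean, so the optimal partial noncentering of the mean can be applied to it. We draw this random change with the help of the likelihood gradient, and we connect two arbitrary covariance matrices by passing through a common upper bound. The resulting move is exact (Theorem \ref{thm_exact}). For any regular likelihood, its rejection probability is at most a constant times the distance between the two parameters in a model with Gaussian noise (Theorem \ref{thm_upper}). For additive noise with eight moments, this is within a constant factor of the marginal algorithm (Theorem \ref{thm_optimal}), while affine parametrizations can lose an unbounded factor in information (Theorem \ref{thm_affine}). For additive noise and families of mutually comparable covariance matrices, we then bound the warm-start mixing time in finite samples (Theorems \ref{thm_mix} and \ref{thm_ar}).

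Several ingredients come from earlier work. The closest is \cite{Titsias2018}, whose acceptance ratio also contains a Gaussian likelihood ratio evaluated at gradient based pseudo-data. They redraw the whole latent vector using a tuned step size, whereas the size of our perturbation is set by the change in the parameters. Shifting by the change in a Gaussian smoother appears in \cite{Murray2010}, and passing through an intermediate distribution appears in \cite{Neal1996} and \cite{Karagiannis2013}. Distances between the marginal laws alone are bounded by \cite{Devroye2018} in the Gaussian case, and by \citet[Lemma 2.2]{Zhang2026} for log chi-squared noise in an unweighted norm. Here we need a weighted bound that is attained by a computable move.

Section \ref{sec_appl} gives the models and assumptions, and Section \ref{sec_move} constructs the move. Sections \ref{sec_upper} and \ref{sec_marg} study its rejection probability and Section \ref{sec_mix} studies mixing. Section \ref{sec_ar} treats the AR(1) process.

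\section{Applications} \label{sec_appl}
Let $x\sim N(\mu,\Sigma)$ in $\mathbb{R}^n$, where $\Sigma$ may be singular, and write $\theta=(\mu,\Sigma)$. Given $x$, the observations $y_i$ are independent with known positive densities $f_i(y_i|x_i)$. Put $\ell_i(t)=\log f_i(y_i|t)$ and $\ell(x)=\sum_i\ell_i(x_i)$. The law of $(x,y)$ is $\PP_\theta$, and the law of $y$ is $P_\theta$, with density $p_\theta$.

\begin{definition} \label{def_reg}
The model is $K$-regular at $\theta$ if each $\ell_i$ is four times continuously differentiable and, under $\PP_\theta$,
\begin{enumerate}[(i)]
\item $E\{\ell_i'(x_i)|x_i\}=0$ and $E\{\ell_i'(x_i)^2+\ell_i''(x_i)|x_i\}=0$,
\item $E(G_i^4)\le K$, where $G_i=1+\max_{1\le j\le4}\sup_t e^{-K|t|}|\ell_i^{(j)}(x_i+t)|$.
\end{enumerate}
\end{definition}

\noindent Condition (i) consists of the usual Bartlett identities. Log-concavity is not needed. The logistic likelihood is regular at every $\theta$ with a single $K$. The Poisson likelihood with log link is regular with $K$ depending on an upper bound for the $\mu_i$ and $\Sigma_{ii}$. Since $\Sigma$ may be singular, $x$ can be the linear predictor of a mixed model with any design.

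\begin{definition} \label{def_add}
The model has additive noise of order $p$, where $p\ge4$, if $y_i=x_i+\epsilon_i$, the $\epsilon_i$ are independent of $x$ and of each other with common density $f$, $E|\epsilon_i|^{2p}<\infty$, and Definition \ref{def_reg} holds for some $K$.
\end{definition}

\noindent Here $G_i$ is a function of $\epsilon_i$, so regularity places no restriction on $\theta$. We center the noise and write $s^2=\var(\epsilon_i)$ and $\iota=E\{\ell_i'(x_i)^2\}$.

In the stochastic volatility model \citep{Kim1998}, $y_i$ is a log squared return and, before centering, $f(t)\propto\exp\{(t-e^t)/2\}$. Then $G_i\le2+e^{\epsilon_i}$ for $K\ge1$, so the noise is additive of every order. The same holds for exponential, Weibull and gamma duration models with known shape, and for Gaussian or logistic noise. Student noise qualifies when it has more than $2p$ degrees of freedom.

We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the Euclidean, Frobenius and $L^p$ norms, and $\preceq$ for the positive semidefinite order. The total variation and Hellinger distances are $\TV=\frac12\int|p-q|$ and $H=\{\int(\sqrt p-\sqrt q)^2\}^{1/2}$, so $\TV\le H$. Positive constants $c$ and $C$ may change from line to line and never depend on $n$. We write $\asymp$ for equality up to such constants.

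\section{Construction of the move} \label{sec_move}
For $\theta=(\mu,\Sigma)$, let
\begin{equation*}
S=I+\Sigma,\qquad W=S^{-1},\qquad V=I-W=\Sigma W.
\end{equation*}
Primes and bars mark the same objects for $\theta'$ and $\bar\theta$. The matrix $I$ plays the role of a working noise covariance, which need not match the actual noise.

\begin{definition}
Let $e^{\tau_1},\dots,e^{\tau_n}$ be the eigenvalues of $S^{-1}S'$, and set
\begin{equation*}
d(\theta,\theta')^2=\sum\nolimits_j\tau_j^2+(\mu'-\mu)^T(W+W')(\mu'-\mu).
\end{equation*}
A cover is a symmetric measurable function $\bar\theta=(\bar\mu,\bar\Sigma)$ of $(\theta,\theta')$ with $\bar\Sigma\succeq\Sigma$ and $\bar\Sigma\succeq\Sigma'$. Its length $\bar d$ is given by $\bar d(\theta,\theta')^2=d(\theta,\bar\theta)^2+d(\theta',\bar\theta)^2$.
\end{definition}

\begin{property} \label{prop_cover}
There is a cover, called canonical, with $\bar d\le d$.
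\end{property}
\begin{proof}
Write $S=AA^T$ and $S'=A\,\diag(e^{\tau_j})A^T$. Set $\bar S=A\,\diag\{\max(1,e^{\tau_j})\}A^T$ and $\bar\mu=(\mu+\mu')/2$. This is symmetric in $(\theta,\theta')$ and does not depend on the choice of $A$. The covariance terms of $\bar d^2$ are the sums of $\tau_j^2$ over positive and negative $\tau_j$. The mean terms are bounded using $\bar W\preceq W$ and $\bar W\preceq W'$.
\end{proof}

Fix $\theta$ and $\bar\theta$ with $\bar\Sigma\succeq\Sigma$, and put
\begin{equation*}
\delta=\bar\mu-\mu,\qquad\Delta=\bar\Sigma-\Sigma,\qquad\Gamma=W-\bar W,\qquad z=x+\nabla\ell(x).
\end{equation*}
The \emph{upward kernel} $U_\theta(x,d\bar x)$ is defined by
\begin{equation} \label{up}
\bar x=x+W(z-\mu)-\bar W(z-\bar\mu)+\xi,\qquad\xi\sim N(0,\Gamma).
\end{equation}
It adds to $x$ the change in the Gaussian smoother of the pseudo-data $z$, and a noise whose covariance is the change $\bar V-V$ in the smoother covariance. The \emph{downward kernel} $D_\theta(\bar x,dx)$ is defined by
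\begin{equation} \label{down}
x=\bar x-W\eta,\qquad\eta\sim N\{\delta+\Delta\bar\Sigma^+(\bar x-\bar\mu),\ \Delta-\Delta\bar\Sigma^+\Delta\},
\end{equation}
where $\bar\Sigma^+$ is the pseudoinverse. With $\zeta=\bar x-x$, define the weight
\begin{equation} \label{weight}
\omega_\theta(x,\bar x)=\frac{N(z;\bar\mu,\bar S)}{N(z;\mu,S)}\,e^{\rho},\qquad
\rho=\ell(\bar x)-\ell(x)-\zeta^T\nabla\ell(x)+\tfrac12|\zeta|^2.
\end{equation}

\begin{lemma} \label{lem_identity}
$\PP_{\bar\theta}(d\bar x,dy)D_\theta(\bar x,dx)=\omega_\theta(x,\bar x)\,\PP_\theta(dx,dy)U_\theta(x,d\bar x)$.
\end{lemma}
\begin{proof}
The left side is the law of $(x,\bar x,y)$ when
\begin{equation} \label{repr}
\bar u\sim N(0,\Sigma),\quad\eta\sim N(\delta,\Delta),\quad\bar x=\mu+\bar u+\eta,\quad x=\bar x-W\eta,
\end{equation}
with $\bar u$ and $\eta$ independent and $y$ generated from $\bar x$. Here $\zeta=W\eta$ and $x=\mu+\bar u+\Sigma\zeta$. Even for singular $\Sigma$, the density of $N(\mu+\Sigma\zeta,\Sigma)$ with respect to $N(\mu,\Sigma)$ is $\exp\{(x-\mu)^T\zeta-\frac12\zeta^T\Sigma\zeta\}$. Hence the density of $(x,y,\eta)$ with respect to $\PP_\theta\otimes N(\delta,\Delta)$ is
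\begin{equation*}
e^{(x-\mu)^T\zeta-\zeta^T\Sigma\zeta/2+\ell(\bar x)-\ell(x)}
=e^{(z-\mu)^T\zeta-\zeta^TS\zeta/2+\rho}
=\omega_\theta(x,\bar x)\frac{N(z;\mu+\eta,S)}{N(z;\bar\mu,\bar S)}.
\end{equation*}
By Bayes' formula, the last fraction turns $N(\delta,\Delta)$ into $N\{\delta+\Delta\bar W(z-\bar\mu),\Delta-\Delta\bar W\Delta\}$. Since $W\Delta\bar W=\bar W\Delta W=\Gamma$, under this law $W\eta$ has mean $W(z-\mu)-\bar W(z-\bar\mu)$ and covariance $(W-\Gamma)\Delta W=\Gamma$. This agrees with \eqref{up}.
\end{proof}

Let $\pi$ be a prior density for $\theta$ and $q$ a proposal density that does not depend on $y$. Write $\cR=\pi(\theta')q(\theta',\theta)/\{\pi(\theta)q(\theta,\theta')\}$. From the state $(\theta,x)$, \emph{the move} is as follows.
\begin{enumerate}
\item Draw $\theta'\sim q(\theta,\cdot)$ and form the cover $\bar\theta$.
\item Draw $\bar x\sim U_\theta(x,\cdot)$ and then $x'\sim D_{\theta'}(\bar x,\cdot)$.
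\item Accept $(\theta',x')$ with probability $\min(1,\cR\,\omega/\omega')$, where $\omega=\omega_\theta(x,\bar x)$ and $\omega'=\omega_{\theta'}(x',\bar x)$.
\end{enumerate}
The term $\ell(\bar x)$ cancels in step 3. Apart from Gaussian linear algebra, the move needs only $\ell$ and $\nabla\ell$ at $x$ and $x'$.

\begin{theorem} \label{thm_exact}
If $\ell$ is differentiable, then for any cover the move is reversible with respect to the posterior distribution of $(\theta,x)$.
\end{theorem}
\begin{proof}
Define three laws of $(x,\bar x,x',y)$ by
\begin{equation*}
\begin{aligned}
\F&=\PP_\theta(dx,dy)U_\theta(x,d\bar x)D_{\theta'}(\bar x,dx'),\\
\F'&=\PP_{\theta'}(dx',dy)U_{\theta'}(x',d\bar x)D_\theta(\bar x,dx),\\
\M&=\PP_{\bar\theta}(d\bar x,dy)D_\theta(\bar x,dx)D_{\theta'}(\bar x,dx').
\end{aligned}
\end{equation*}
The first two describe a proposal and its reversal. Lemma \ref{lem_identity} gives
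\begin{equation} \label{three}
d\M=\omega\,d\F=\omega'\,d\F'.
\end{equation}
The accepted flow is therefore $\min\{\pi(\theta)q(\theta,\theta')\F,\ \pi(\theta')q(\theta',\theta)\F'\}$, which is symmetric under exchange of $(\theta,x)$ and $(\theta',x')$.
\end{proof}

\begin{property} \label{prop_special}
\begin{enumerate}[(i)]
\item For standard Gaussian noise, $\omega/\omega'=p_{\theta'}(y)/p_\theta(y)$.
\item If $\Sigma=\Sigma'=\bar\Sigma$, then $x'=x+W(\mu'-\mu)$.
\item Let $\Sigma$ be invertible and $\Xi=\Sigma^{-1}-\bar\Sigma^{-1}$. With independent $\xi_1\sim N(0,\Xi)$ and $\xi_2\sim N(0,\bar V)$, one may take $\xi=V(\xi_1+\Xi\xi_2)$ in \eqref{up}. One may also replace \eqref{down} by $x=\bar x-W\delta-V\{\Xi(\bar x-\bar\mu)+\xi_1\}$.
\end{enumerate}
\end{property}
\begin{proof}
In (i), $z=y$ and $\rho=0$. In (ii), $\Delta=\Gamma=0$. For (iii), $V^{-1}-\bar V^{-1}=\Xi$ gives $\Gamma=V\Xi V+V\Xi\bar V\Xi V$. Also $\Delta\bar\Sigma^{-1}=\Sigma\Xi$ and $\Delta-\Delta\bar\Sigma^{-1}\Delta=\Sigma\Xi\Sigma$.
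\end{proof}

\noindent For a constant mean, (ii) shifts $x$ along $W\bone$. This is the vector $w^{\textnormal{opt}}$ of \cite{Tan2019} with unit noise variance.

\section{Bound for the rejection probability} \label{sec_upper}
The individual terms of $\log\omega$ can be large, but their leading parts cancel by the Bartlett identities. The next lemma makes this precise.

\begin{lemma} \label{lem_up}
Suppose the model is $K$-regular at $\theta$, and let $d=d(\theta,\bar\theta)$. Under $\F$, $\log\omega=Y+Z$, where $E(Y)=0$ and $E(Y^2)\le Cd^2$. For each $J\ge1$ there is an event $\cG_J$ such that
\begin{equation*}
\F(\cG_J^c)\le Cd^2/J^2,\qquad E(|Z|1_{\cG_J})\le C_Jd^2.
\end{equation*}
Here $C$ depends only on $K$, and $C_J$ only on $K$ and $J$.
\end{lemma}
\begin{proof}
Let $u=x-\mu$, $g=\nabla\ell(x)$ and $v=u+g$. All derivatives of $\ell_i$ are evaluated at $x_i$. By \eqref{up}, $\zeta=m+\xi$, where $m=\bar W\delta+\Gamma v$ and $\xi$ is independent of $(x,y)$.

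We have $0\preceq\Gamma\preceq I\preceq S$, and $S\Gamma$ has eigenvalues $1-e^{-\tau_j}$ with $\tau_j\ge0$. Thus $\tr(S\Gamma S\Gamma)\le\sum_j\tau_j^2$. Setting $\gamma_i^2=(\bar W\delta)_i^2+(\Gamma S\Gamma)_{ii}$, we obtain
\begin{equation} \label{gam}
\sum\nolimits_j\Gamma_{ij}^2\le\gamma_i^2,\qquad\sum\nolimits_i\gamma_i^2\le d^2,\qquad\tr(\Sigma\Gamma\Sigma\Gamma)\le d^2.
\end{equation}
Given $x$, the $g_i$ are independent and centered. So for a fixed vector $a$,
\begin{equation*}
E(a^Tg)^4\le3\sum\nolimits_{i,j}a_i^2a_j^2E(g_i^2g_j^2)\le3K|a|^4.
\end{equation*}
It follows that
\begin{equation} \label{mom}
\|a^Tv\|_4\le C(a^TSa)^{1/2},\qquad\|m_i\|_4\le C\gamma_i,\qquad E(\xi_i^4)\le3\gamma_i^2.
\end{equation}
Let $\cG_J=\{|m_i|+|\xi_i|\le J\text{ for all }i\}$. The bound on $\F(\cG_J^c)$ follows from \eqref{gam}, \eqref{mom} and Markov's inequality.

Put $h_i=1+\ell_i''$. Taylor's theorem at $x_i$ and the inequality $|m_i|\xi_i^2\le m_i^2+\xi_i^4$ give
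\begin{equation*}
\rho=\sum_i\left(\tfrac12h_i\xi_i^2+h_im_i\xi_i+\tfrac16\ell_i'''\xi_i^3+R_i\right),\qquad
|R_i|\le C_JG_i(m_i^2+\xi_i^4)\text{ on }\cG_J.
\end{equation*}
The Gaussian factor in \eqref{weight} satisfies
\begin{equation} \label{gauss}
\begin{gathered}
\log\omega-\rho=\tfrac12\{v^T\Gamma v-\tr(S\Gamma)\}+\delta^T\bar Wv-R_0,\\
R_0=\tfrac12\delta^T\bar W\delta+\tfrac12\sum\nolimits_j(\tau_j-1+e^{-\tau_j})\in[0,d^2].
\end{gathered}
\end{equation}
Let $Z=\sum_{i\ge1}R_i-R_0$. Its bound follows from \eqref{gam}, \eqref{mom} and the Cauchy--Schwarz inequality. Since $\sum_ih_i\Gamma_{ii}-\tr(S\Gamma)=\sum_i\Gamma_{ii}\ell_i''-\tr(\Sigma\Gamma)$, the rest of $\log\omega$ is given by
\begin{equation*}
\begin{aligned}
2Y={}&\{u^T\Gamma u-\tr(\Sigma\Gamma)\}+2g^T\Gamma u+\sum_{i\ne j}\Gamma_{ij}g_ig_j+\sum_i\Gamma_{ii}(g_i^2+\ell_i'')+2\delta^T\bar Wv\\
&+\sum_ih_i(\xi_i^2-\Gamma_{ii})+2\sum_ih_im_i\xi_i+\tfrac13\sum_i\ell_i'''\xi_i^3.
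\end{aligned}
\end{equation*}
All eight terms are centered. Conditioning on $x$ where needed, the second moments of the first five are at most $C$ times
\begin{equation*}
\tr(\Sigma\Gamma\Sigma\Gamma),\quad\sum_i(\Gamma\Sigma\Gamma)_{ii},\quad\sum_{i,j}\Gamma_{ij}^2,\quad\sum_i\Gamma_{ii}^2,\quad\delta^T\bar W\delta,
\end{equation*}
respectively. For the last three, condition on $(x,y)$. For fixed $a$, Wick's formula and $\Gamma\preceq I$ give
\begin{equation*}
\begin{gathered}
\var\Big(\sum_ia_i\xi_i^2\Big)=2\sum_{i,j}a_ia_j\Gamma_{ij}^2,\qquad E(a^T\xi)^2\le|a|^2,\\
E\Big(\sum_ia_i\xi_i^3\Big)^2=\sum_{i,j}a_ia_j(9\Gamma_{ii}\Gamma_{jj}\Gamma_{ij}+6\Gamma_{ij}^3)\le9\sum_ia_i^2\Gamma_{ii}^2+6\sum_{i,j}|a_ia_j|\Gamma_{ij}^2.
\end{gathered}
\end{equation*}
Apply these with $a_i=h_i$, $h_im_i$ and $\ell_i'''$ respectively. By \eqref{gam} and \eqref{mom}, each of the eight second moments is at most $Cd^2$.
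\end{proof}

Let $r(\theta,\theta')=1-E_\F\min(1,\omega/\omega')$. This is the rejection probability when $\cR=1$ and $(x,y)\sim\PP_\theta$. By \eqref{three}, it equals $\TV(\F,\F')$.

\begin{theorem} \label{thm_upper}
If the model is $K$-regular at $\theta$ and $\theta'$, then for any cover
\begin{equation*}
r(\theta,\theta')\le H(\F,\F')\le C\bar d(\theta,\theta'),
\end{equation*}
where $C$ depends only on $K$.
\end{theorem}
\begin{proof}
Use $\sqrt\omega\ge(1+\frac12\log\omega)1_{\cG_1}$ and $E(Y)=0$. Lemma \ref{lem_up} gives
\begin{equation*}
H(\F,\M)^2=2-2E_\F\sqrt\omega\le2\F(\cG_1^c)+\|Y\|_2\F(\cG_1^c)^{1/2}+E(|Z|1_{\cG_1})\le Cd(\theta,\bar\theta)^2.
\end{equation*}
The same argument bounds $H(\F',\M)$, and the triangle inequality completes the proof.
\end{proof}

If exact draws from $p(x|\theta,y)$ are available, a marginal chain can be simulated exactly. We combine the move with the two-coin method of \cite{Goncalves2017}. Given $\theta$ and a proposed $\theta'$ with $0<\cR<\infty$, choose one of them by a fair coin, draw $x$ from its conditional posterior, and attempt steps 2 and 3 towards the other. Repeat until an attempt is accepted, and return its destination.

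\begin{corollary}
This procedure returns $\theta'$ with Barker's marginal acceptance probability $\cR p_{\theta'}(y)/\{p_\theta(y)+\cR p_{\theta'}(y)\}$. Under the assumptions of Theorem \ref{thm_upper}, the expected number of attempts is at most $8$ for all $y$ outside a set of $P_\theta$-probability at most $C\bar d(\theta,\theta')^2$.
\end{corollary}
\begin{proof}
For fixed $y$, let $\varphi$ and $\varphi'$ be densities of $\F$ and $\F'$ in $(x,\bar x,x')$, with integrals $p=p_\theta(y)$ and $p'=p_{\theta'}(y)$. The two acceptance probabilities are $\alpha=\int\min(\varphi,\cR\varphi')/p$ and $\alpha'=\alpha p/(\cR p')$. This gives the first claim. The expected number of attempts is $2/(\alpha+\alpha')$. Since $\min(\varphi,\varphi')\ge\frac12\max(\varphi,\varphi')-(\sqrt\varphi-\sqrt{\varphi'})^2$,
\begin{equation*}
\alpha+\alpha'\ge\frac{\int\min(\varphi,\varphi')}{\max(p,p')}\ge\frac12-\frac1p\int(\sqrt\varphi-\sqrt{\varphi'})^2.
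\end{equation*}
The last term has $P_\theta$-mean $H(\F,\F')^2$, so it exceeds $1/4$ with probability at most $C\bar d^2$.
\end{proof}

\section{Comparison with the marginal algorithm} \label{sec_marg}
The marginal algorithm accepts $\theta'$ with probability $\min\{1,\cR p_{\theta'}(y)/p_\theta(y)\}$. When $\cR=1$, its average rejection probability is $\TV(P_\theta,P_{\theta'})$. We bound this from below using the Gaussian quasi-likelihood.

We need the following inequalities of \cite{Whittle1960}. If $\chi$ has independent centered coordinates with $\|\chi_i\|_{2p}\le B$ and $p\ge2$, then
\begin{equation} \label{whittle}
\|a^T\chi\|_p\le C_pB|a|,\qquad\|\chi^TA\chi-E(\chi^TA\chi)\|_p\le C_pB^2\|A\|_F.
\end{equation}

\begin{lemma} \label{lem_test}
Assume additive noise of order $p$. Suppose that each of the matrices $S_0,S_1,S$ belonging to $\theta_0,\theta_1,\theta$ is at most $L$ times each of the others. Let
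\begin{equation*}
T=\log N(y;\mu_1,\Sigma_1+s^2I)-\log N(y;\mu_0,\Sigma_0+s^2I).
\end{equation*}
Then $E_\theta(T)=\kappa(\theta,\theta_0)-\kappa(\theta,\theta_1)$, where $\kappa\asymp d^2$, and under $P_\theta$,
\begin{equation*}
\|T-E_\theta(T)\|_p\le C\{d(\theta,\theta_0)+d(\theta,\theta_1)\}.
\end{equation*}
The constants depend only on $f$, $p$ and $L$.
\end{lemma}
\begin{proof}
Write $\Omega=\Sigma+s^2I$, and define $\Omega_0$ and $\Omega_1$ likewise. The mean of $T$ depends only on two moments of $y$. So the identity holds with $\kappa(\theta,\theta_i)$ equal to the Kullback--Leibler divergence from $N(\mu,\Omega)$ to $N(\mu_i,\Omega_i)$. For symmetric $X$, $\tr(AXAX)$ is increasing in $A\succeq0$. All the matrices $S$, $S_i$, $\Omega$ and $\Omega_i$ are comparable, so
\begin{equation*}
\kappa(\theta,\theta_i)\asymp\|\Omega^{-1/2}(\Sigma_i-\Sigma)\Omega^{-1/2}\|_F^2+|\Omega^{-1/2}(\mu_i-\mu)|^2\asymp d(\theta,\theta_i)^2.
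\end{equation*}
Under $P_\theta$, $y=\mu+A\chi$, where $A=(\Sigma^{1/2},sI)$ and $\chi$ has $2n$ independent standardized coordinates. As a polynomial in $\chi$, $\log N(y;\mu_i,\Omega_i)-\log N(y;\mu,\Omega)$ has quadratic coefficient $\frac12A^T(\Omega^{-1}-\Omega_i^{-1})A$ and linear coefficient $A^T\Omega_i^{-1}(\mu_i-\mu)$. Since $AA^T=\Omega$, their Frobenius and Euclidean norms are at most $Cd(\theta,\theta_i)$. Now apply \eqref{whittle}.
\end{proof}

\begin{theorem} \label{thm_optimal}
Assume additive noise of order $4$ and use the canonical cover. There are constants depending only on $f$ for which the following hold.
\begin{enumerate}[(i)]
\item For every $n$ and every pair $\theta,\theta'$, with $d=d(\theta,\theta')$,
\begin{equation*}
c\min(1,d)\le\TV(P_\theta,P_{\theta'})\le r(\theta,\theta')\le H(\F,\F')\le C\min(1,d).
\end{equation*}
\item For every prior $\pi$ and proposal $q$, the stationary rejection rate of the move is at most $C$ times that of the marginal algorithm, when both are averaged over the prior predictive law of $y$.
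\end{enumerate}
\end{theorem}
\begin{proof}
The laws $P_\theta$ and $P_{\theta'}$ are marginals of $\F$ and $\F'$. In view of Theorem \ref{thm_upper} and Property \ref{prop_cover}, only the first inequality in (i) needs proof.

Suppose first that some $|\tau_j|$ exceeds a constant $\tau_*$. After exchanging $\theta$ and $\theta'$ if necessary, there is $a$ with $a^TSa=1$ and $a^TS'a>e^{\tau_*}$. Let $X=a^T(y-\mu)$ and $m=E_{\theta'}(X^2)\ge ce^{\tau_*}$. By \eqref{whittle}, $E_{\theta'}(X^4)\le Cm^2$. The Paley--Zygmund inequality gives $P_{\theta'}(X^2>m/2)\ge c_0$, and Markov's inequality gives $P_\theta(X^2>m/2)\le Ce^{-\tau_*}$. Fix $\tau_*$ so that the latter is at most $c_0/2$. Then $\TV\ge c_0/2$.

Now suppose all $|\tau_j|\le\tau_*$ and $d>0$. Take $T$ from Lemma \ref{lem_test} for the pair $(\theta,\theta')$, and let $X=\{T-E_\theta(T)\}/d$. Then $E_\theta(X)=0$, $E_{\theta'}(X)\asymp d$, and the fourth central moments of $X$ are bounded under both laws. If $d$ exceeds a large constant, Chebyshev's inequality gives $\TV\ge1/2$. Otherwise $E(X^4)\le C$ under both laws. For $t>0$, the Cauchy--Schwarz inequality and $H(P_\theta,P_{\theta'})\le Cd$ then give
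\begin{equation*}
\begin{aligned}
cd\le\int|X|\,|p_\theta-p_{\theta'}|
&\le2t\,\TV+H(P_\theta,P_{\theta'})\Big\{2\int_{|X|>t}X^2(p_\theta+p_{\theta'})\Big\}^{1/2}\\
&\le2t\,\TV+Cd/t.
\end{aligned}
\end{equation*}
Choosing a large constant $t$ proves (i).

For (ii), let $a=\pi(\theta)q(\theta,\theta')$ and $b=\pi(\theta')q(\theta',\theta)$, and let $\|\cdot\|$ be the $L^1$ norm of a signed measure. By symmetry, the two rejection rates are the integrals over $(\theta,\theta')$ of $\frac12\|a\F-b\F'\|$ and $\frac12 m$, where now $m=\|aP_\theta-bP_{\theta'}\|$. We have $|a-b|\le m$, and hence $\min(a,b)\|P_\theta-P_{\theta'}\|\le2m$. By (i),
\begin{equation*}
\|a\F-b\F'\|\le|a-b|+\min(a,b)\|\F-\F'\|\le Cm.\qedhere
\end{equation*}
\end{proof}

Part (i) implies $H(\F,\F')\le CH(P_\theta,P_{\theta'})$. This is a finite-step form of a bound on the ratio of augmented to observed information, the criterion of \cite{Meng1997}. We next show that affine parametrizations admit no such bound.

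For a scalar parameter $\sigma$, call a parametrization affine if $x=b_\sigma(y)+A_\sigma(y)\alpha$, where $A_\sigma(y)$ is invertible and both coefficients are differentiable in $\sigma$. This includes centering, noncentering, the scheme of \cite{Tan2019} and standardization by a Laplace approximation. Its expected missing information is
\begin{equation*}
I_{\rm mis}(\sigma)=E[\var\{\partial_\sigma\log p_\sigma(\alpha|y)\mid y\}].
\end{equation*}
Let $I_{\rm obs}(\sigma)$ be the Fisher information in $y$.

\begin{theorem} \label{thm_affine}
Let $x=(t+\sigma u,\,-t+\sigma u)^T$, where $t$ and $u$ are independent standard normals, be observed with stochastic volatility noise. There are $c,\sigma_0>0$ such that every affine parametrization satisfies $I_{\rm mis}(\sigma)\ge c\,\sigma^{-2}I_{\rm obs}(\sigma)$ for $0<\sigma<\sigma_0$.
\end{theorem}
\begin{proof}
With uncentered noise, the density of $(t,u)$ given $y$ is proportional to $e^\Phi$, where
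\begin{equation*}
\Phi=-\tfrac12(t^2+u^2)-\sigma u-\tfrac12e^{-\sigma u}(e^{y_1-t}+e^{y_2+t}).
\end{equation*}
When $\alpha$ is held fixed and $\sigma$ varies, the velocity of $(t,u)$ is an affine function of $(t,u)$. So, up to a function of $(y,\sigma)$, the score is $\partial_\sigma\Phi$ plus a linear combination of the six products of $\{1,t,u\}$ with $\{\partial_t\Phi,\partial_u\Phi\}$. Its conditional variance is at least the smallest eigenvalue $\lambda(\sigma,y)$ of the conditional covariance matrix of these seven functions. At $\sigma=0$ the functions are, up to sign,
\begin{equation*}
u\{\tfrac12(e^{y_1-t}+e^{y_2+t})-1\},\quad\psi,\quad t\psi,\quad u\psi,\quad u,\quad tu,\quad u^2,
\end{equation*}
where $\psi=-t+\frac12(e^{y_1-t}-e^{y_2+t})$. Comparing powers of $u$ shows that these and the constant function are linearly independent, so $\lambda(0,y)>0$. By dominated convergence, $\lambda(\sigma,y)$ and $p_\sigma(y)$ are continuous in $\sigma$. Fatou's lemma then gives $I_{\rm mis}(\sigma)\ge\int\lambda(\sigma,y)p_\sigma(y)dy\ge c$ for small $\sigma$.

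In this model $d(\sigma,\sigma')=|\log\{(1+2\sigma'^2)/(1+2\sigma^2)\}|$. Fatou's lemma and Theorem \ref{thm_optimal} give
\begin{equation*}
I_{\rm obs}(\sigma)\le4\liminf_{\sigma'\to\sigma}\frac{H(P_\sigma,P_{\sigma'})^2}{(\sigma'-\sigma)^2}\le C\sigma^2.\qedhere
\end{equation*}
\end{proof}

\section{Bounds for the mixing time} \label{sec_mix}
Throughout this section the noise is additive. We first show that, for most data sets, steps of any bounded length have acceptance probability bounded away from zero. This requires an estimate under $\M$ as well as under $\F$.

\begin{lemma} \label{lem_down}
If $d(\theta,\bar\theta)\le D$, then $E_\M|\log\omega|\le C$, where $C$ depends only on $D$ and $f$.
\end{lemma}
\begin{proof}
The negative part of $\log\omega$ has mean at most $E_\M(1/\omega)=1$, so it suffices to bound $E_\M(\log\omega)$. Use \eqref{repr} with $y=\bar x+\epsilon$. In this proof, derivatives of $\ell_i$ are evaluated at $\bar x_i$. They and $G_i$ are functions of $\epsilon_i$, and are independent of $(\bar u,\eta)$.

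Write $\zeta_i\sim N(a_i,b_i)$. Then $|a|=|W\delta|\le D$ and $|b|^2\le\|W\Delta W\|_F^2\le\sum_j(e^{\tau_j}-1)^2\le C$. With \eqref{gam}, this gives
\begin{equation} \label{sums}
\sum\nolimits_i\big\{|E(\zeta_i^3)|+E(\zeta_i^4e^{2K|\zeta_i|})+\Gamma_{ii}(|a_i|+a_i^2+b_i)\big\}\le C.
\end{equation}
Expanding about $\bar x$,
\begin{equation*}
\rho=\sum\nolimits_i\big\{\tfrac12(1+\ell_i'')\zeta_i^2-\tfrac13\ell_i'''\zeta_i^3+O(G_i\zeta_i^4e^{K|\zeta_i|})\big\}.
\end{equation*}
The matrix $S^{1/2}(W\Delta W-\Gamma)S^{1/2}$ has eigenvalues $e^{\tau_j}+e^{-\tau_j}-2$, so $\sum_ib_i=\tr(\Gamma)+O(1)$. Hence
\begin{equation} \label{rho}
E(\rho)=\tfrac12(1-\iota)\tr(\Gamma)+O(1).
\end{equation}

Next, $v=z-\mu$ equals $v^0+v^1+v^2+v^3$, where
\begin{equation*}
v^0_i=\bar u_i+\ell_i',\quad v^1=\eta+(\iota-1)\zeta,\quad v_i^2=-(\ell_i''+\iota)\zeta_i,\quad|v_i^3|\le G_i\zeta_i^2e^{K|\zeta_i|},
\end{equation*}
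and the superscripts on $v$ are labels. We have $E\{(v^0)^T\Gamma v^0\}=\tr(\Sigma\Gamma)+\iota\,\tr(\Gamma)$. Also
\begin{equation*}
\begin{aligned}
E(\eta^T\Gamma\eta)&=\delta^T\Gamma\delta+\sum\nolimits_j(1-e^{-\tau_j})(e^{\tau_j}-1)\le C,\\
E(\zeta^T\Gamma\zeta)&\le|a|^2+\|\Gamma\|_F\|W\Delta W\|_F\le C.
\end{aligned}
\end{equation*}
This bounds $E\{(v^k)^T\Gamma v^k\}$ for $k=1$. For $k=2$ only the diagonal of $\Gamma$ contributes, and for $k=3$ we use $\Gamma\preceq I$. In both cases \eqref{sums} gives the bound $C$.

The $j$th coordinate of $v-v^0$ depends only on $(\eta,\epsilon_j)$. So the cross term is
\begin{equation*}
E\{(v^0)^T\Gamma(v-v^0)\}=\sum\nolimits_i\Gamma_{ii}E\{\ell_i'(v_i^2+v_i^3)\}=O(1),
\end{equation*}
again by \eqref{sums}. Finally, $E(v)=\delta+(\iota-1)a+E(v^3)$ gives $\delta^T\bar WE(v)=O(1)$. Thus \eqref{gauss} has mean $\frac12(\iota-1)\tr(\Gamma)+O(1)$, which cancels the leading term of \eqref{rho}.
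\end{proof}

\begin{lemma} \label{lem_tight}
Let $a_y(\theta,\theta')=E_\F\{\min(1,\omega/\omega')|y\}$. For each $D$ there is a function $\varpi_D$, depending only on $D$ and $f$, with $\varpi_D(b)\to0$ as $b\to0$, such that $\bar d(\theta,\theta')\le D$ implies
\begin{equation*}
P_\theta(p_{\theta'}/p_\theta<b)\le P_\theta\{a_y(\theta,\theta')<b\}\le\varpi_D(b).
\end{equation*}
\end{lemma}
\begin{proof}
The first inequality holds because $E_\F(\omega/\omega'|y)=p_{\theta'}/p_\theta$. If $a_y<b\le1/2$, then $\F(\omega/\omega'<2b\mid y)\ge1/2$. Hence $P_\theta(a_y<b)\le2\F(\omega/\omega'<2b)$. For $t>0$, \eqref{three} gives
\begin{equation*}
\F(\omega/\omega'<2b)\le\F(\log\omega<-t)+e^t\,\M\{\log\omega'>-\log(2b)-t\}.
\end{equation*}
By Lemma \ref{lem_up}, the first term is at most $D^2(C/J^2+C/t^2+C_J/t)$. Choose $J$ and then $t$ to make it small. By Lemma \ref{lem_down}, the second term then tends to zero with $b$, uniformly.
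\end{proof}

Now let $\theta$ index a measurable family $(\mu_\theta,\Sigma_\theta)$, and let it range over a compact box $\Theta\subset\mathbb{R}^k$ whose sides have length at least one. We assume that for some $L\ge1$ and all $\theta,\theta'\in\Theta$,
\begin{equation} \label{family}
\begin{gathered}
S_\theta\preceq LS_{\theta'},\qquad\pi(\theta)\le L\pi(\theta'),\\
|\theta-\theta'|\le L\{1+d(\theta,\theta')\},\qquad d(\theta,\theta')+\bar d(\theta,\theta')\le L(1+|\theta-\theta'|).
\end{gathered}
\end{equation}
The second line says that $\theta$ is measured roughly in units of its standard error. The box may be arbitrarily large, and it typically grows with $n$.

Let $\cK_1$ keep $\theta$ fixed and update $x$ by any kernel that is reversible for $p(x|\theta,y)$ and has spectral gap at least $\lambda\in(0,1]$ for all $\theta\in\Theta$. Here $\lambda$ may depend on $n$ and $y$, and exact draws give $\lambda=1$. Let $\cK_2$ be the move with proposal $N(\theta,I_k)$, where proposals outside $\Theta$ are rejected. The sampler is
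\begin{equation*}
\cK=\tfrac12I+\tfrac14\cK_1+\tfrac14\cK_2.
\end{equation*}
Write $\Pi_y$ for the posterior law of $(\theta,x)$. A law $\nu$ is $M$-warm if $\nu\le M\Pi_y$.

\begin{theorem} \label{thm_mix}
Assume \eqref{family} and additive noise of order $p>k$. For each $\beta\in(0,1)$ there is $c>0$, depending only on $\beta$, $k$, $L$, $p$ and $f$, with the following property. For every $\theta_0\in\Theta$, with $P_{\theta_0}$-probability at least $1-\beta$,
\begin{equation} \label{mix}
\TV(\nu\cK^t,\Pi_y)\le M(\beta+e^{-c\lambda t})^{1/2}
\end{equation}
for all $t\ge0$, all $M\ge1$ and all $M$-warm $\nu$.
\end{theorem}
\begin{proof}
Let $\Lambda_\theta=p_\theta(y)/p_{\theta_0}(y)$ and $Z=\int_\Theta\Lambda_\theta\,d\theta$. The posterior density of $\theta$ satisfies $\pi_y(\theta)\le L\Lambda_\theta/Z$. All choices below depend only on $\beta$, $k$, $L$, $p$ and $f$.

\emph{Step 1: the normalizing constant.} Take a unit cube in $\Theta$ containing $\theta_0$. If $Z<b/2$, then $\Lambda_\theta<b$ on at least half of this cube. By Lemma \ref{lem_tight} and Markov's inequality, this has probability at most $2\varpi_D(b)$ with $D=L(1+\sqrt k)$. Fix $z_0>0$ such that $P_{\theta_0}(Z<z_0)\le\beta/4$.

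\emph{Step 2: the tails.} We use a standard testing argument. Let $B=\{\theta\in\Theta:|\theta-\theta_0|\le R\}$. Choose a maximal $1$-separated set $\{\theta_j\}$ in $\Theta\setminus B$, and let $r_j=|\theta_j-\theta_0|$. Let $T_j$ be the statistic of Lemma \ref{lem_test} for $(\theta_0,\theta_j)$. For large $R$, its mean is at most $-cr_j^2$ under $P_{\theta_0}$, and at least $cr_j^2$ under $P_\theta$ when $|\theta-\theta_j|\le1$. In both cases its centered $L^p$ norm is at most $Cr_j$. Hence
\begin{equation*}
P_{\theta_0}(T_j>0)\le Cr_j^{-p},\qquad P_\theta(T_j\le0)\le Cr_j^{-p}\quad(|\theta-\theta_j|\le1).
\end{equation*}
Let $\mathcal T=\{T_j\le0\text{ for all }j\}$ and $X_1=\int_{\Theta\setminus B}\Lambda_\theta\,d\theta$. Since $\sum_jr_j^{-p}\le CR^{k-p}$,
\begin{equation*}
P_{\theta_0}(\mathcal T^c)+E_{\theta_0}(X_11_{\mathcal T})\le CR^{k-p}.
\end{equation*}

\emph{Step 3: most pairs communicate.} Call $(\theta,\theta')$ good if both points lie in $B$, $\Lambda_{\theta'}\le1/b_1$ and $a_y(\theta,\theta')\ge b_2$. Define
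\begin{equation*}
X_2=\int_B\Lambda_\theta1\{\Lambda_\theta>1/b_1\}d\theta,\qquad
X_3=\frac1{b_1}\iint_{B\times B}\Lambda_\theta1\{a_y(\theta,\theta')<b_2\}d\theta\,d\theta'.
\end{equation*}
When $Z\ge z_0$, the pairs that are not good have $\pi_y\otimes\pi_y$-mass at most
\begin{equation*}
2LX_1/z_0+LX_2/z_0+L^2X_3/z_0^2.
\end{equation*}
A change of measure and Lemma \ref{lem_tight}, with $D=L(1+2R)$, give
\begin{equation*}
E_{\theta_0}(X_2)\le(2R)^k\varpi_D(b_1),\qquad E_{\theta_0}(X_3)\le(2R)^{2k}\varpi_D(b_2)/b_1.
\end{equation*}
Choose $R$, then $b_1$, then $b_2$, so that each of the three terms exceeds $\beta/3$ with probability at most $\beta/4$. With probability at least $1-\beta$, we then have $Z\ge z_0$ and the good pairs have mass at least $1-\beta$. Fix such a $y$.

Start $\cK_2$ from $\Pi_y$. On good pairs, the density of an accepted transition from $\theta$ to $\theta'$ is at least $\pi_y(\theta)q(\theta,\theta')b_2/L$. There $q$ is bounded below and $\pi_y(\theta')\le L/(b_1z_0)$. So this density is at least $c_1\pi_y(\theta)\pi_y(\theta')$ for some $c_1\in(0,1]$.

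\emph{Step 4: a weak Poincar\'e inequality.} This device is discussed by \cite{Andrieu2022}. Let $\cE_1$, $\cE_2$ and $\cE$ be the Dirichlet forms of $\cK_1$, $\cK_2$ and $\cK$. For a function $0\le F(\theta,x)\le1$, put $\bar F(\theta)=E(F|\theta,y)$. For one stationary step of $\cK_2$, Step 3 and the triangle inequality give
\begin{equation*}
c_1\{\var(\bar F)-\beta\}\le\tfrac12E\{\bar F(\theta)-\bar F(\theta')\}^2\le3\cE_2(F)+3\|F-\bar F\|_2^2.
\end{equation*}
Since $\lambda\|F-\bar F\|_2^2\le\cE_1(F)$ and $\cE=(\cE_1+\cE_2)/4$,
\begin{equation*}
\var(F)=\var(\bar F)+\|F-\bar F\|_2^2\le\beta+\cE(F)/(c\lambda),\qquad c=c_1/16.
\end{equation*}
The operator $\cK$ is self-adjoint with spectrum in $[0,1]$, so $\var(\cK F)\le\var(F)-\cE(F)$. Therefore $\var(\cK F)-\beta\le(1-c\lambda)\{\var(F)-\beta\}$. Iterating from $F=M^{-1}d\nu/d\Pi_y$ and applying the Cauchy--Schwarz inequality gives \eqref{mix}.
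\end{proof}

\noindent Taking $\beta=\varepsilon^2/(2M^2)$ gives total variation error at most $\varepsilon$ after $C/\lambda$ iterations. The constant $C$ depends on $\varepsilon$ and $M$, but not on $n$, $\theta_0$ or the size of $\Theta$.

\section{Application to AR(1) process with non-Gaussian noise} \label{sec_ar}
Let $n\ge2$, and let $x$ be a stationary Gaussian AR(1) process with mean $\mu$, coefficient $\phi\in(0,1)$ and innovation variance $\sigma^2$. All three parameters are unknown. We use the precision parameters
\begin{equation*}
A=\phi/\sigma^2,\qquad B=(1-\phi)^2/\sigma^2,
\end{equation*}
which correspond one-to-one to $(\phi,\sigma)$ and range over $(0,\infty)^2$. Let $\mathcal D$ be the Laplacian of the path graph, whose eigenvalues are $\nu_j=4\sin^2\{\pi j/(2n)\}$ for $0\le j<n$. Then
\begin{equation} \label{prec}
\Sigma^{-1}=A\mathcal D+BI+\tfrac12\big(\sqrt{B^2+4AB}-B\big)(e_1e_1^T+e_ne_n^T).
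\end{equation}
This matrix is increasing in $A$ and in $B$, and it is homogeneous of degree one. Hence $\bar\mu=(\mu+\mu')/2$, $\bar A=\min(A,A')$ and $\bar B=\min(B,B')$ define a cover. Note that $V=A^{-1}Q^{-1}$, where $Q$ is the almost Toeplitz matrix inverted by \cite{Tan2019}, with signal-to-noise ratio $\sigma^2$.

Let $R\ge e$. Suppose the prior restricts $\mu$ to an interval of any finite length $l$, $A$ to $[A_0,RA_0]$ and $B$ to $[B_0,RB_0]$. Suppose also that its density in $(\mu,\log A,\log B)$ varies by at most a factor $R$ on this box. The values $A_0,B_0>0$ are arbitrary and may depend on $n$. Let $W_0$ be the value of $W$ at $(A_0,B_0)$, and put $q_j=A_0\nu_j+B_0$ and $h_j=\{q_j(1+q_j)\}^{-2}$. We run the sampler in the coordinates $\theta=(s_1\mu,s_2\log A,s_3\log B)$, where
\begin{equation*}
s_1^2=l^{-2}+\bone^TW_0\bone,\qquad s_2^2=1+A_0^2\sum\nolimits_jh_j\nu_j^2,\qquad s_3^2=1+B_0^2\sum\nolimits_jh_j.
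\end{equation*}

\begin{theorem} \label{thm_ar}
Assume additive noise of order $4$, and use the prior, cover and coordinates above. Then each move takes $O(n)$ arithmetic operations, normal draws and scalar evaluations of $\ell_i$ and $\ell_i'$. The conclusion of Theorem \ref{thm_mix} holds with $c$ depending only on $\beta$, $R$ and $f$, and not on $n$, $l$, $A_0$ or $B_0$.
\end{theorem}
\begin{proof}
By \eqref{prec}, $\Xi$ is a nonnegative combination of $\mathcal D$, $I$ and the corner terms, so $N(0,\Xi)$ can be sampled in linear time. The other operations in Property \ref{prop_special}(iii) and \eqref{weight} are tridiagonal multiplications, factorizations and solves. In particular, $\det(S)=\det(I+\Sigma^{-1})/\det(\Sigma^{-1})$.

It remains to check \eqref{family} with $L$ depending only on $R$. The sides of $\Theta$ have length at least one. Monotonicity and homogeneity in \eqref{prec} give the first line with $L=R$. The cover lies in $\Theta$, within distance $|\theta-\theta'|$ of both points. So it suffices to prove
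\begin{equation} \label{quasi}
1+d(\theta,\theta')^2\asymp1+|\theta-\theta'|^2.
\end{equation}
The mean term of $d^2$ is comparable to $(\mu'-\mu)^2\,\bone^TW_0\bone$.

For the covariance term, let $\tau_j^\circ$ be the values of $\tau_j$ when the corner terms in \eqref{prec} are dropped. The numbers of $\tau_j$ above and below $t$ are the numbers of positive and negative eigenvalues of $W-e^tW'$. Dropping the corners changes this matrix by rank at most four, so each count changes by at most four. Since all $|\tau_j|$ and $|\tau_j^\circ|$ are at most $\log R$,
\begin{equation*}
\Big|\sum\nolimits_j\tau_j^2-\sum\nolimits_j(\tau_j^\circ)^2\Big|\le8\log^2R.
\end{equation*}
Without the corners, $S$ and $S'$ commute, and $S$ has eigenvalues $1+1/(A\nu_j+B)$. Put $a=A'-A$ and $b=B'-B$. The mean value theorem gives $(\tau_j^\circ)^2\asymp h_j(a\nu_j+b)^2$. We claim that
\begin{equation} \label{diagonal}
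\sum\nolimits_jh_j(a\nu_j+b)^2\asymp\sum\nolimits_jh_j(a^2\nu_j^2+b^2).
\end{equation}
The upper bound is immediate. Since $h_j$ is positive and decreasing, it suffices to prove the lower bound with unit weights on $0\le j\le m$, for each $m<n$. The case $m=0$ is trivial. For $m\ge1$, use $4j^2/n^2\le\nu_j\le\pi^2j^2/n^2$. At least a quarter of the indices have $j\le m/4$, and so $\nu_j\le m^2/n^2$. At least a quarter have $j\ge3m/4$, and so $\nu_j\ge2m^2/n^2$. The empirical variance of $\nu_0,\dots,\nu_m$ is therefore at least $c\nu_m^2$. Hence
\begin{equation*}
\sum\nolimits_{j\le m}(a\nu_j+b)^2\ge c\sum\nolimits_{j\le m}a^2\nu_j^2.
\end{equation*}
Together with $b^2\le2(a\nu_j+b)^2+2a^2\nu_j^2$, this proves \eqref{diagonal}.

Finally, $|a|\asymp A_0|\log(A'/A)|$ and $|b|\asymp B_0|\log(B'/B)|$. The first summands of $s_1^2$, $s_2^2$ and $s_3^2$ contribute at most $1+2\log^2R$ to $|\theta-\theta'|^2$. This gives \eqref{quasi}.
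\end{proof}

As an illustration, consider a stochastic volatility model sampled at high frequency on a fixed time interval, so that $\sigma^2\asymp1-\phi\asymp1/n$. The augmented information about $\log\sigma$ is $2n$ under centering and $\iota\,\tr(\Sigma)\asymp n$ under noncentering. Both correspond to steps of order $n^{-1/2}$. Here $q_j\asymp(1+j^2)/n$, so $s_2^2\asymp\sqrt n$. The move therefore takes steps of order $n^{-1/4}$, which is the rate at which $\log\sigma$ can be estimated. Theorem \ref{thm_ar} covers this regime, weak signals and strong signals with the same constant.

\section{Conclusion}
Applying the optimal partial noncentering of a mean to a random shift gives an exact update for arbitrary covariance parameters. For regular additive noise with eight moments, its average rejection rate is within a constant factor of that of the marginal algorithm, whatever the covariance matrices. Under \eqref{family} and with enough moments, the full sampler mixes from a warm start within a constant multiple of the relaxation time for known parameters.

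The noise law is assumed known, the constants have not been optimized, and we have not made the dependence of $c$ on $\beta$ in \eqref{mix} explicit. For likelihoods that are not additive, we have proved only the results of Sections \ref{sec_move} and \ref{sec_upper}. The lower bound in Theorem \ref{thm_optimal} cannot hold for all of them: with logistic observations, $\mu=0$ and $\Sigma=\sigma^2I$, the law of $y$ does not depend on $\sigma$.

\end{document}
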